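# Inverse-Free SOR-Like Iteration Method with Optimal Convergence Factor for Non-Hermitian Positive Definite Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how fast the non-Hermitian positive definite linear complementarity problem (LCP) can be solved by products with its matrix $M$ and with $M^T$. We assume that the numerical range of $M$ lies in a known compact convex set $E$ in the open right half-plane, symmetric about the real axis. Let $\rho$ be the largest Chebyshev convergence factor of an ellipse *inscribed* in $E$ with the same symmetry. We construct an SOR-like method that uses one product with $M$ and one with $M^T$ per step and solves no linear system. From any initial vector, its relative error after $k$ steps is at most $2\rho^k/(1+\rho^{2k})$. Conversely, no deterministic or randomized method using $k$ rounds of such products can guarantee less than $\rho^k$ in all dimensions. Unless $E$ is itself a (possibly degenerate) ellipse, methods that use only products with $M$ have a strictly larger worst-case factor. The results extend to the absolute value equation $Az-|z|=f$ when $A-I$ is positive definite.

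## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $z$ with

$$z\ge0,\qquad w=Mz+q\ge0,\qquad z^Tw=0. \tag{1}$$

It is the discrete form of many free boundary, contact and equilibrium models. We consider the non-Hermitian positive definite case, in which $M+M^T$ is positive definite. Then (1) has exactly one solution $z^*$ [1].

The modulus methods [2–4] substitute $z=|x|+x$ and $w=\Omega(|x|-x)$, where $\Omega$ is a positive diagonal matrix. Building on [5, 6], Li and Wu [7] wrote the resulting equation in two-by-two block form and proposed the generalized SOR-like iteration

$$\begin{cases}x^{(k+1)}=(1-\omega)x^{(k)}+\omega(\Omega+M)^{-1}\big((\Omega-M)y^{(k)}-q\big),\\ y^{(k+1)}=(1-\tau)y^{(k)}+\tau|x^{(k+1)}|.\end{cases} \tag{2}$$

Each step solves a linear system. With $\delta=\|(\Omega+M)^{-1}(\Omega-M)\|$, the convergence factor obtained in [7] is the largest root $\lambda$ of $(\lambda-|1-\omega|)(\lambda-|1-\tau|)=\omega\tau\delta\lambda$. If $\lambda<1$, the left side is at most $\omega\tau\lambda^2$, so $\lambda\ge\delta$. This analysis therefore shows no gain from relaxation (see also [8]). It leaves open how much acceleration relaxation can give for a non-Hermitian LCP.

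For linear systems, SOR on a two-by-two block system is closely related to Chebyshev iteration [9]. For non-Hermitian matrices, Chebyshev iteration uses an ellipse that *encloses* the spectrum [10]. If the numerical range lies in a convex set $E$, Faber polynomials and GMRES achieve the factor given by the exterior conformal map of $E$ [11, 12]. These arguments express the error as a polynomial in $M$, which is not possible once the constraints in (1) act. Spectral arguments of this kind give local results for smooth games [13].

Global bounds for (1) come from methods for monotone variational inequalities. Write $M=H+S$, with $H$ symmetric and $S$ skew-symmetric, and let $\mu$ be the least eigenvalue of $H$. The number of steps per digit is $O(\|M\|/\mu)$ in [14] and $O(\sqrt{\|H\|/\mu}+\|S\|/\mu)$ for the restarted method of [15]. These estimates give the order of the cost for two particular classes of matrices, but not the optimal factor.

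In this paper, we find the optimal factor for every class defined by the numerical range. **Throughout, $E$ is a compact convex subset of the open right half-plane, symmetric about the real axis, with more than one point.** For $d>a\ge0$ and $b\ge0$, the possibly degenerate ellipse

$$\mathcal E(d,a,b)=\{d-a\cos\varphi-ib\sin\varphi:\ \varphi\in\mathbb R\}$$

has the Chebyshev factor [10]

$$\rho(d,a,b)=\frac{a+b}{d+\sqrt{d^2-a^2+b^2}}. \tag{3}$$

We define

$$\rho(E)=\max\{\rho(d,a,b):\ \mathcal E(d,a,b)\subset E\}. \tag{4}$$

Our method keeps the relaxation of the modulus in (2), but uses up to three relaxed vectors with complex parameters computed from $E$. The linear solve is replaced by one product with $M$ and one with $M^T$. When the numerical range of $M$ lies in $E$, we prove the following, with $\rho=\rho(E)$.

1. The relative error after $k$ steps is at most $2\rho^k/(1+\rho^{2k})$ (Theorem 1).
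2. No method that learns about the problem only through $k$ rounds of such products can guarantee less than $\rho^k$ in all dimensions (Theorem 2). Our bound is thus within a factor of two of the best possible one for every $k$ and $E$.
3. Without $M^T$, the conformal factor of $E$ is a lower bound. It exceeds $\rho$ unless $E$ is a filled ellipse or a segment.

To our knowledge, the characterization (4) of the optimal factor is new even for linear systems.

Several ingredients have earlier sources. Inscribed ellipses are extremal for polynomial inequalities on real convex bodies [16, 17], and this suggested (4). The separate treatment of $H$ and $S$ is familiar from [15, 18]. Lemma 1 applies John's multiplier argument [19], and the proof of Theorem 1 is a dissipation argument in the spirit of [20]. The lower bound combines the classical chain construction [21] with random rotations, as in [22]. For recent lower bounds for linear systems in terms of the condition number, see [23, 24].

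We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $|x|$ is taken componentwise. The conjugate transpose of $v$ is $v^{\mathsf H}$, and $W(M)=\{v^{\mathsf H}Mv:v\in\mathbb C^n,\ \|v\|=1\}$ is the numerical range. Real and imaginary parts of vectors and matrices are taken entrywise. For a Hermitian positive semidefinite matrix $K$, we put $\|v\|_K^2=v^{\mathsf H}Kv$.

Section 2 constructs the method and proves the error bound. Section 3 proves its optimality. Section 4 treats the absolute value equation (AVE). Examples are given in Section 5, and Section 6 concludes the paper.

## 2. Inverse-Free SOR-Like Iteration Method

In this section, we first obtain the parameters from an extremal ellipse and then establish the method.

If $a+b>0$, then $s=-\ln\rho(d,a,b)$ is the unique positive root of

$$a\cosh s+b\sinh s=d. \tag{5}$$

With $d_\pm=d\pm a$, this equation reads $d_+\sinh^2(s/2)+b\sinh s=d_-\cosh^2(s/2)$. Solving for $\chi=\coth(s/2)$ gives

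$$\rho(d,a,b)=\frac{\chi-1}{\chi+1},\qquad \chi=\frac{b+\sqrt{b^2+d_-d_+}}{d_-}. \tag{6}$$

The maximum in (4) is attained by compactness, and $0<\rho(E)<1$. From now on,

$$\rho=\rho(E),\qquad t=-\ln\rho .$$

**Lemma 1.** *There are an integer $J\le3$, angles $\varphi_1,\dots,\varphi_J$, and real affine functions $\ell_j(\zeta)=\gamma_j+\alpha_j\operatorname{Re}\zeta+\beta_j\operatorname{Im}\zeta$, nonnegative on $E$, such that*

$$\sum_j\gamma_j=0,\quad \sum_j\alpha_j=1,\quad \sum_j\alpha_j\cos\varphi_j=\cosh t,\quad \sum_j\beta_j\sin\varphi_j=\sinh t, \tag{7}$$

*and $\eta:=-\sum_j\gamma_j\cos\varphi_j>0$.*

*Proof.* First let $E$ be a possibly degenerate rectangle $\mu\le\operatorname{Re}\zeta\le L$, $|\operatorname{Im}\zeta|\le\sigma$. By (6), the ellipse with $d_-=\mu$, $d_+=L$ and $b=\sigma$ is extremal. Hence $L\sinh^2(t/2)+\sigma\sinh t=\mu\cosh^2(t/2)$. Take

$$\begin{aligned}\ell_1(\zeta)&=\cosh^2(t/2)\,(\operatorname{Re}\zeta-\mu),&\varphi_1&=0,\\ \ell_2(\zeta)&=\sinh^2(t/2)\,(L-\operatorname{Re}\zeta),&\varphi_2&=\pi,\\ \ell_3(\zeta)&=\sinh t\,(\sigma+\operatorname{Im}\zeta),&\varphi_3&=\pi/2.\end{aligned} \tag{8}$$

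Then (7) holds, and $\eta=\mu\cosh^2(t/2)+L\sinh^2(t/2)>0$. This covers every $E$ with empty interior, since such a set is a horizontal or vertical segment.

Now let $E$ have nonempty interior. By symmetry and convexity, it has a real interior point $d_0$. For any $v=(d,a,b)\in\mathbb R^3$, put

$$\zeta_v(\varphi)=d-a\cos\varphi-ib\sin\varphi,\qquad G(v)=d-a\cosh t-b\sinh t.$$

The left side of (5) increases with $s$. Hence $G(v)\ge G(d,|a|,|b|)\ge0$ whenever the curve $\zeta_v$ lies in $E$, and $G(v_*)=0$ at a maximizer $v_*$ of (4). Define

$$h_\theta(\zeta)=\operatorname{Re}(e^{-i\theta}\zeta)-\min_{\zeta'\in E}\operatorname{Re}(e^{-i\theta}\zeta'),\qquad F_{\theta,\varphi}(v)=h_\theta(\zeta_v(\varphi)).$$

Each $F_{\theta,\varphi}$ is affine in $v$, with coefficients continuous in $(\theta,\varphi)$. The curve $\zeta_v$ lies in $E$ exactly when all $F_{\theta,\varphi}(v)\ge0$. Let $Z$ be the compact set of pairs in $[0,2\pi]^2$ with $F_{\theta,\varphi}(v_*)=0$.

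Suppose that a direction $u$ satisfies $\nabla G\cdot u<0$ and $\nabla F_{\theta,\varphi}\cdot u>0$ on $Z$. The second inequality persists on an open neighborhood of $Z$, and outside this neighborhood $F_{\theta,\varphi}(v_*)$ is bounded away from zero. For small $\varepsilon>0$, the curve $\zeta_{v_*+\varepsilon u}$ then lies in $E$ while $G(v_*+\varepsilon u)<0$, a contradiction.

By the separation theorem, $0$ is therefore a convex combination of $-\nabla G$ and gradients $\nabla F_{\theta,\varphi}$ with $(\theta,\varphi)\in Z$. On $Z$ we have

$$\nabla F_{\theta,\varphi}\cdot\big((d_0,0,0)-v_*\big)=h_\theta(d_0)>0,$$

so the weight of $-\nabla G$ is positive. Carathéodory's theorem for cones gives

$$\nabla G=\sum_{j=1}^J m_j\nabla F_{\theta_j,\varphi_j},\qquad 1\le J\le3,\quad m_j>0,\quad (\theta_j,\varphi_j)\in Z.$$

Put $\ell_j=m_jh_{\theta_j}$. The affine functions $G(v)$ and $\sum_j\ell_j(\zeta_v(\varphi_j))$ have the same gradient and vanish at $v_*$, so they coincide. Comparing their coefficients yields (7). Finally, (7) implies

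$$\eta=\sum_j(\cosh t-\cos\varphi_j)\,\ell_j(d_0)>0 .$$

This completes the proof. ∎

Let $W(M)\subset E$, $H=(M+M^T)/2$ and $S=(M-M^T)/2$. The matrices

$$K_j=\gamma_jI+\alpha_jH-i\beta_jS \tag{9}$$

are Hermitian. They are positive semidefinite, because $v^{\mathsf H}K_jv=\ell_j(v^{\mathsf H}Mv)\ge0$ for every unit vector $v$. Let

$$p_{j,k}=\cosh((2k+1)t)-\cos\varphi_j,\qquad r_{j,k}=\cosh(2kt+i\varphi_j)-\cosh t. \tag{10}$$

Note that $p_{j,k}>0$ for $k\ge0$. For $k\ge1$, define

$$\omega_k=\frac{\sinh t\,\tanh(kt)}{\eta},\qquad \tau_{j,k}=1-\frac{r_{j,k}}{p_{j,k}},\qquad c_{j,k}=\frac{r_{j,k}-p_{j,k-1}}{\sinh t\,\sinh(2kt)}. \tag{11}$$

These definitions give

$$4\eta\cosh^2(kt)\,\omega_k=2\sinh t\,\sinh(2kt),\qquad 2(r_{j,k}-p_{j,k-1})=4\eta\cosh^2(kt)\,\omega_kc_{j,k}. \tag{12}$$

**Lemma 2.** *For every $j$ and every $k\ge1$,*

$$|r_{j,k}|^2=p_{j,k-1}p_{j,k},\qquad p_{j,k-1}+p_{j,k}-2\operatorname{Re}r_{j,k}=4\cosh^2(kt)\,p_{j,0}. \tag{13}$$

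*Moreover,*

$$\sum_jp_{j,0}\operatorname{Re}K_j=\eta I, \tag{14}$$

$$M=\omega_k^{-1}I+\operatorname{Re}\sum_jc_{j,k}K_j. \tag{15}$$

*Proof.* Put $C=\cosh(2kt)$. Then

$$\begin{aligned}p_{j,k-1}p_{j,k}&=(C\cosh t-\cos\varphi_j)^2-(C^2-1)\sinh^2t,\\ |r_{j,k}|^2&=(C\cos\varphi_j-\cosh t)^2+(C^2-1)\sin^2\varphi_j.\end{aligned}$$

Both expressions equal $C^2-2C\cosh t\cos\varphi_j+\sinh^2t+\cos^2\varphi_j$. The left side of the second identity in (13) equals $2(C+1)(\cosh t-\cos\varphi_j)$. This proves (13). Identity (14) follows from (7), since $\operatorname{Re}K_j=\gamma_jI+\alpha_jH$.

Next, by (13),

$$\begin{aligned}2(r_{j,k}-p_{j,k-1})+4\cosh^2(kt)\,p_{j,0}&=p_{j,k}-p_{j,k-1}+2i\operatorname{Im}r_{j,k}\\&=2\sinh(2kt)\,(\sinh t+i\sin\varphi_j).\end{aligned}$$

Multiply by $K_j$, take real parts and sum over $j$. By (12) and (14), the left side becomes

$$4\eta\cosh^2(kt)\Big(\omega_k\operatorname{Re}\sum_jc_{j,k}K_j+I\Big).$$

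By (7), the right side becomes $2\sinh(2kt)\sinh t\,(H+S)$. The first identity in (12) now gives (15). ∎

By the splitting (15), the LCP$(q,M)$ is equivalent to the block nonlinear equation

$$\begin{cases}2x+\omega_k\operatorname{Re}\sum_jc_{j,k}K_jy_j=-\omega_kq,\\ y_j=|x|+x,\qquad j=1,\dots,J,\end{cases} \tag{16}$$

with $z=|x|+x$ and $w=\omega_k^{-1}(|x|-x)$. Relaxing the second block gives the following method.

**The Inverse-Free SOR-Like Iteration Method.** *Let $W(M)\subset E$. Given $z^{(0)}\in\mathbb R^n$, set $y_j^{(0)}=z^{(0)}$ for all $j$. For $k=1,2,\dots$, compute*

$$\begin{cases}x^{(k)}=-\dfrac{\omega_k}{2}\Big(q+\operatorname{Re}\sum_jc_{j,k}K_jy_j^{(k-1)}\Big),\\[2mm] z^{(k)}=|x^{(k)}|+x^{(k)},\\[1mm] y_j^{(k)}=(1-\tau_{j,k})y_j^{(k-1)}+\tau_{j,k}z^{(k)},\qquad j=1,\dots,J.\end{cases} \tag{17}$$

The matrices $K_j$ are never formed. Put $v_j=c_{j,k}y_j^{(k-1)}$, $u=\sum_j\alpha_j\operatorname{Re}v_j$ and $u'=\sum_j\beta_j\operatorname{Im}v_j$. Then

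$$\operatorname{Re}\sum_jK_jv_j=\sum_j\gamma_j\operatorname{Re}v_j+M\frac{u+u'}{2}+M^T\frac{u-u'}{2}. \tag{18}$$

A step therefore costs one real product with $M$, one with $M^T$, and $O(n)$ other operations. At most three complex vectors are carried from step to step.

Our main result is as follows.

**Theorem 1.** *Let $M\in\mathbb R^{n\times n}$ satisfy $W(M)\subset E$, and let $\rho=\rho(E)$. For all $q,z^{(0)}\in\mathbb R^n$, the iterates (17) satisfy*

$$\|z^{(k)}-z^*\|\le\frac{2\rho^k}{1+\rho^{2k}}\,\|z^{(0)}-z^*\|,\qquad k=0,1,\dots. \tag{19}$$

*Proof.* Let

$$e_k=z^{(k)}-z^*,\qquad e^y_{j,k}=y_j^{(k)}-z^*,\qquad V_k=\sum_jp_{j,k}\|e^y_{j,k}\|_{K_j}^2.$$

Since $e_0$ is real, (14) gives $V_0=\eta\|e_0\|^2$.

Fix $k\ge1$ and put

$$g_k=\omega_k\operatorname{Re}\sum_jc_{j,k}K_je^y_{j,k-1},\qquad w^{(k)}=\frac{z^{(k)}-2x^{(k)}}{\omega_k},\qquad w^*=Mz^*+q.$$

From (15) and (17), we obtain $\omega_k(w^{(k)}-w^*)=e_k+g_k$. Both $(z^{(k)},w^{(k)})$ and $(z^*,w^*)$ are pairs of orthogonal nonnegative vectors. Hence

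$$e_k^T(e_k+g_k)=-\omega_k\big((z^{(k)})^Tw^*+(z^*)^Tw^{(k)}\big)\le0. \tag{20}$$

Next, let $e\in\mathbb R^n$ be arbitrary. For a fixed $j$, abbreviate $p=p_{j,k-1}$, $p'=p_{j,k}$, $r=r_{j,k}$, $K=K_j$ and $y=e^y_{j,k-1}$. Since $|r|^2=pp'$, expanding the square gives

$$p'\Big\|\frac r{p'}\,y+\Big(1-\frac r{p'}\Big)e\Big\|_K^2=p\|y\|_K^2+2\operatorname{Re}\big((r-p)\,e^TKy\big)+(p+p'-2\operatorname{Re}r)\|e\|_K^2 .$$

Summing over $j$ and using (12)–(14), we find

$$\sum_jp_{j,k}\big\|(1-\tau_{j,k})e^y_{j,k-1}+\tau_{j,k}e\big\|_{K_j}^2=V_{k-1}+4\eta\cosh^2(kt)\,e^T(e+g_k). \tag{21}$$

We use this identity twice. For $e=e_k$, its left side is $V_k$, so (20) gives $V_k\le V_{k-1}$. By induction, $V_{k-1}\le\eta\|e_0\|^2$. For $e=-g_k/2$, the left side is still nonnegative, so

$$\eta\cosh^2(kt)\,\|g_k\|^2\le V_{k-1}\le\eta\|e_0\|^2.$$

Finally, (20) and the Cauchy–Schwarz inequality give $\|e_k\|\le\|g_k\|$. Therefore $\|e_k\|\le\|e_0\|/\cosh(kt)$, which is (19). This completes the proof. ∎

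For three standard classes of matrices, the factor has a closed form.

**Corollary 1.** *Let $0<\mu<L$ and $\kappa=L/\mu$. In each case below, (19) holds for a suitable $E$ with $\rho=(\chi-1)/(\chi+1)$.*

*(i) If $\mu I\preceq H\preceq LI$ and $\|S\|\le\sigma$, then*

$$\chi=\frac{\sigma+\sqrt{\sigma^2+\mu L}}{\mu}.$$

*(ii) If $\mu I\preceq H\preceq LI$ and $|v^{\mathsf H}Sv|\le\tan\theta\cdot v^{\mathsf H}Hv$ for all $v\in\mathbb C^n$, where $0\le\theta<\pi/2$, then*

$$\chi=\frac{1+\sin\theta}{\cos\theta}\sqrt\kappa .$$

*(iii) If $H\succeq\mu I$ and $\|M\|\le L$, then $\chi=\kappa+\sqrt{\kappa^2-1}$, that is,*

$$\rho=\sqrt{\frac{\kappa-1}{\kappa+1}} .$$

*Proof.* Case (i) is the rectangle in Lemma 1.

For (ii), let $E$ be the trapezoid $\mu\le\operatorname{Re}\zeta\le L$, $|\operatorname{Im}\zeta|\le\tan\theta\operatorname{Re}\zeta$. An ellipse lies in $E$ exactly when $d_-\ge\mu$, $d_+\le L$ and $b^2+a^2\tan^2\theta\le d^2\tan^2\theta$. The last condition says that $b\le\tan\theta\sqrt{d_-d_+}$. The largest value of $\chi$ in (6) is thus $(\tan\theta+\sec\theta)\sqrt\kappa$.

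For (iii), let $E=\{\operatorname{Re}\zeta\ge\mu,\ |\zeta|\le L\}$. An inscribed ellipse has $d\ge d_-\ge\mu$ and $d^2+b^2\le L^2$. Hence $b\le\sqrt{L^2-\mu^2}$ and $b^2+d_-d_+\le L^2$, so $\chi\le\kappa+\sqrt{\kappa^2-1}$. The vertical chord $\operatorname{Re}\zeta=\mu$ gives equality. ∎

When $S=0$, part (i) gives $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then (19) is the classical Chebyshev bound for linear systems, with the same constant.

## 3. Optimality of the Inverse-Free SOR-Like Method

In this section, we compare (17) with all methods based on matrix-vector products.

Fix $m\ge1$. A *$k$-step method* is given $E$ and $z^{(0)}$. In each of $k$ steps, it chooses $m$ pairs $(x,y)$ of vectors in $\mathbb R^n$ and receives $Mx+q$ and $M^Ty$ for each pair. It then returns a vector $\hat z$. Its choices may be random and may depend in any measurable way on the answers from earlier steps. All other computation is free, and $q$ can be obtained in one step by taking $x=0$. The method is *transpose-free* if it receives only $Mx+q$. By (18), $k$ iterations of (17) form a $k$-step method with $m=1$.

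Let $\psi_E$ map $\{|u|>1\}$ conformally onto $\mathbb C\setminus E$, with $\psi_E(\infty)=\infty$ and $\psi_E^{-1}(0)>0$. The conformal factor of $E$ is

$$\hat\rho(E)=1/\psi_E^{-1}(0).$$

The map $\psi_E$ extends continuously to the unit circle, and its Laurent coefficients are real by symmetry. For a filled ellipse with $a+b>0$, it is

$$\psi(u)=d-\frac{a+b}{2}\,u-\frac{a-b}{2}\,u^{-1}, \tag{22}$$

and the conformal factor equals (3).

If $E'\subsetneq E$, then $\psi_{E'}^{-1}\circ\psi_E$ maps $\{|u|>1\}$ into itself, fixes $\infty$ and is not onto. The Schwarz lemma gives $\hat\rho(E')<\hat\rho(E)$. In particular,

$$\rho(E)\le\hat\rho(E), \tag{23}$$

with equality only if $E$ is a filled ellipse or a segment.

Let $U_l$ denote the span of the first $l$ coordinate vectors, with $U_0=\{0\}$.

**Lemma 3.** *Let $\psi(u)=\sum_{l\le1}\psi_lu^l$ have real coefficients, be analytic for $|u|>1$ and continuous for $|u|\ge1$, and map the unit circle into $E$. Suppose that $\psi(1/s)=0$, where $0<s<1$. Then, for every $k\ge1$, there are $T\in\mathbb R^{(k+1)\times(k+1)}$ and $0\ne\xi\in\mathbb R^{k+1}$ such that*

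$$W(T)\subset E,\quad T\xi\in U_1,\quad |\xi_{k+1}|=s^k\|\xi\|,\quad TU_{l-1}\subset U_l\ \ (1\le l\le k). \tag{24}$$

*If $\psi_l=0$ for $l<-1$, the last inclusions also hold for $T^T$.*

*Proof.* Let $T_\infty=(\psi_{j-l})_{j,l\ge1}$ be the Toeplitz operator on $\ell^2$ with symbol $\psi$. For a unit vector $v$,

$$v^{\mathsf H}T_\infty v=\frac1{2\pi}\int_0^{2\pi}\psi(e^{i\varphi})\Big|\sum_jv_je^{ij\varphi}\Big|^2d\varphi .$$

This is an average of points of $E$, so it lies in $E$. The vector $\xi_\infty=(s,s^2,\dots)^T$ satisfies $(T_\infty\xi_\infty)_j=s^j\psi(1/s)=0$ for $j\ge2$. Also $T_\infty U_{l-1}\subset U_l$, and the same holds for the transpose when $T_\infty$ is tridiagonal.

Take the orthonormal system formed by the first $k$ coordinate vectors and the normalized tail $(0,\dots,0,s^{k+1},s^{k+2},\dots)^T$. Its span contains $\xi_\infty$. Let $T$ be the matrix of the compression of $T_\infty$ to this span, and let $\xi$ be the coordinate vector of $\xi_\infty$. Compression does not enlarge the numerical range, and the tail has norm $s^k\|\xi_\infty\|$. This gives all the assertions. ∎

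**Theorem 2.** *Let $k,m\ge1$ and $0<\varepsilon<1$. Let $n=(k+1)N$ with an integer $N\ge(2mk+1)(k+1)/\varepsilon$, and let $z^{(0)}\in\mathbb R^n$ have positive entries. For every $k$-step method, there is an LCP$(q,M)$ with $W(M)\subset E$ and $z^*\ne z^{(0)}$ such that*

$$\mathbb E\|\hat z-z^*\|^2\ge(1-\varepsilon)\,\rho(E)^{2k}\,\|z^{(0)}-z^*\|^2. \tag{25}$$

*For a transpose-free method, $\rho(E)$ can be replaced by $\hat\rho(E)$. In both cases, the problem can be chosen with $z^*>0$ and $Mz^*+q=0$.*

*Proof.* Apply Lemma 3 to the map (22) of an extremal ellipse, with $s=\rho(E)$. In the transpose-free case, apply it to $\psi_E$, with $s=\hat\rho(E)$. Scale $\xi$ so that $\|\xi\|<\min_iz_i^{(0)}$.

Identify $\mathbb R^n$ with the space of $(k+1)\times N$ matrices under the Frobenius norm. Let $\mathbf T$ be the map $X\mapsto TX$, and let $\Xi=\xi h^T$ for a fixed unit vector $h\in\mathbb R^N$. For a uniformly random orthogonal map $Q$ of $\mathbb R^n$, set

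$$M=Q\mathbf TQ^T,\qquad z^*=z^{(0)}+Q\Xi,\qquad q=-Mz^*.$$

Then $W(M)=W(T)\subset E$, the vector $z^*>0$ solves (1), and $\|z^{(0)}-z^*\|=\|\xi\|$. The method receives

$$Mx+q=Q\mathbf T\big(Q^T(x-z^{(0)})-\Xi\big),\qquad M^Ty=Q\mathbf T^TQ^Ty. \tag{26}$$

We reveal $Q$ only as it is needed in (26). Suppose that it has been revealed on a subspace $\mathcal X$, which is initially $\{0\}$. By orthogonal invariance, its restriction to $\mathcal X^\perp$ is, conditionally on the past, a uniformly random isometry onto $(Q\mathcal X)^\perp$. There are two operations.

- Computing $QX$ enlarges $\mathcal X$ to $\mathcal X+\operatorname{span}\{X\}$.
- To compute $Q^Tv$, we map the component of $v$ orthogonal to $Q\mathcal X$ to a uniformly random direction in $\mathcal X^\perp$. We generate this direction by projecting a fresh standard Gaussian matrix $\Gamma$ onto $\mathcal X^\perp$. The enlarged subspace contains $Q^Tv$ and lies in $\mathcal X+\operatorname{span}\{\Gamma\}$.

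After the last step, we also compute $Q^T(\hat z-z^{(0)})$. The second operation is then used at most $2mk+1$ times. Draw that many independent Gaussian matrices in advance, and let $\mathcal R\subset\mathbb R^N$ be the span of all their rows. Define

$$\mathcal X_l=\{X:\text{ every row of }X\text{ lies in }\mathcal R\}+\{uh^T:u\in U_l\}.$$

We claim that $\mathcal X\subset\mathcal X_l$ after step $l$, for $0\le l\le k$. This is clear for $l=0$. In step $l$, first apply $Q^T$ to all the vectors $x-z^{(0)}$ and $y$ of that step. The results, and the enlarged $\mathcal X$, remain in $\mathcal X_{l-1}$. By (24), $\mathbf T\mathcal X_{l-1}\subset\mathcal X_l$ and $\mathbf T\Xi\in\mathcal X_1$. If transposes are allowed, Lemma 3 also gives $\mathbf T^T\mathcal X_{l-1}\subset\mathcal X_l$. Thus $Q$ is applied in (26) only to elements of $\mathcal X_l$, which proves the claim.

It follows that $Q^T(\hat z-z^{(0)})\in\mathcal X_k$, so the last row of this matrix lies in $\mathcal R$. The last row of $\Xi$ is $\xi_{k+1}h^T$. Therefore

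$$\|\hat z-z^*\|\ge|\xi_{k+1}|\operatorname{dist}(h,\mathcal R)=s^k\|\xi\|\operatorname{dist}(h,\mathcal R).$$

The distribution of $\mathcal R$ is rotation invariant, and $\dim\mathcal R\le(2mk+1)(k+1)\le\varepsilon N$. Hence $\mathbb E\operatorname{dist}(h,\mathcal R)^2\ge1-\varepsilon$. The required inequality holds on average over $Q$, and so it holds for some fixed $Q$. This completes the proof. ∎

Let $\epsilon_k(E)$ be the infimum, over all $k$-step methods, of the worst-case root mean square value of $\|\hat z-z^*\|/\|z^{(0)}-z^*\|$. The worst case is taken over all dimensions, all initial vectors, and all problems with $W(M)\subset E$ and $z^*\ne z^{(0)}$. Theorems 1 and 2 give the following corollary.

**Corollary 2.** *For all $k,m\ge1$, with $\rho=\rho(E)$,*

$$\rho^k\le\epsilon_k(E)\le\frac{2\rho^k}{1+\rho^{2k}}. \tag{27}$$

The hard problems in Theorem 2 are linear systems, because no constraint is active at $z^*$. In this model, the LCP therefore has the same optimal factor as the linear system $Mz=-q$.

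All three factors in Corollary 1 are optimal for their classes. In (i) and (ii), the hypotheses say exactly that $W(M)\subset E$. In (iii), the extremal ellipse has $a=0$. The hard matrix is then $\mu I$ plus a skew-symmetric matrix of norm at most $\sqrt{L^2-\mu^2}$, so it satisfies $\|M\|\le L$.

## 4. Inverse-Free SOR-Like Method for AVE

The proof of Theorem 1 uses complementarity only in (20). The method therefore extends to the inclusion

$$0\in Mz+q+\mathcal N(z), \tag{28}$$

where $\mathcal N$ is a maximal monotone operator on $\mathbb R^n$. This covers box constraints, second-order cones and all other nonempty closed convex constraint sets. If $W(M)\subset E$, the operator in (28) is maximal and strongly monotone, so (28) has a unique solution $z^*$.

**Theorem 3.** *Let $W(M)\subset E$ and let $\mathcal N$ be maximal monotone. Replace the second line of (17) by*

$$z^{(k)}=(I+\omega_k\mathcal N)^{-1}(2x^{(k)}).$$

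*Then (19) holds for the solution $z^*$ of (28).*

*Proof.* Keep the notation of the proof of Theorem 1. Now $-w^{(k)}\in\mathcal N(z^{(k)})$ and $-w^*\in\mathcal N(z^*)$. Monotonicity gives

$$e_k^T(e_k+g_k)=\omega_ke_k^T(w^{(k)}-w^*)\le0.$$

This replaces (20), and the rest of the proof is unchanged. ∎

Consider now the AVE

$$Az-|z|=f. \tag{29}$$

It has the form (28) with $M=A-I$, $q=-f$ and $\mathcal N(z)=z-|z|$. The resolvent is explicit, which gives the following method.

**The Inverse-Free SOR-Like Iteration Method for the AVE.** *Let $W(A-I)\subset E$. Apply (17) with $M=A-I$ and $q=-f$, replacing its second line by*

$$z^{(k)}=\frac{2\big((1+\omega_k)x^{(k)}+\omega_k|x^{(k)}|\big)}{1+2\omega_k}. \tag{30}$$

**Corollary 3.** *If $W(A-I)\subset E$, then (29) has a unique solution, and the iterates (30) satisfy (19). The lower bounds of Theorem 2 also hold for this class of equations.*

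*Proof.* The first assertion follows from Theorem 3. The hard problems in Theorem 2 have $z^*>0$ and $Mz^*+q=0$. Hence $z^*$ also solves (29) with $A=M+I$ and $f=-q$. ∎

Compared with the results for the AVE in [5, 7], Corollary 3 has a stronger hypothesis, since positive definiteness of $A-I$ implies $\|A^{-1}\|<1$. In return, no system with $A$ is solved.

## 5. Examples

In this section, we evaluate the bounds in three cases. The numbers below come from the theorems and are not measurements.

*Example 1 (see [4, 7]).* The two test matrices of [7] are $M=I\otimes R+R\otimes I+4I$, with $R=\operatorname{tridiag}(-1,2,-1)$ or $R=\operatorname{tridiag}(-1.5,2,-0.5)$. In both cases, $4I\preceq H\preceq12I$, so the parameters (8) apply. Table 1 lists the factor and the number of steps (IT) that guarantees a relative error of at most $10^{-6}$ for every $q$ and every problem size.

TABLE 1: Guaranteed factor and IT for method (17).

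| $R$ | $\mu$ | $L$ | $\sigma$ | $\rho$ | IT |
|---|---|---|---|---|---|
| tridiag$(-1,2,-1)$ | 4 | 12 | 0 | 0.268 | 12 |
| tridiag$(-1.5,2,-0.5)$ | 4 | 12 | 2 | 0.394 | 16 |

*Example 2.* Consider the class $H\succeq\mu I$, $\|M\|\le L$, and put $b=\sqrt{L^2-\mu^2}>0$. Here $\cosh t=L/b$ and $\sinh t=\mu/b$. Two relaxed vectors suffice, since (7) holds with $\eta=\mu L/b$ for

$$\begin{aligned}\ell_1(\zeta)&=\frac{L^2}{b^2}(\operatorname{Re}\zeta-\mu),&\varphi_1&=\arccos\frac bL,\\ \ell_2(\zeta)&=\frac{\mu}{b^2}\big(L^2-\mu\operatorname{Re}\zeta+b\operatorname{Im}\zeta\big),&\varphi_2&=\frac\pi2 .\end{aligned}$$

For method (2) with $\Omega=\alpha I$, we have

$$\delta^2=\max_{\|v\|=1}\frac{\alpha^2-2\alpha v^THv+\|Mv\|^2}{\alpha^2+2\alpha v^THv+\|Mv\|^2}\le\frac{\alpha^2-2\alpha\mu+L^2}{\alpha^2+2\alpha\mu+L^2},$$

with equality for $M=\begin{pmatrix}\mu&b\\-b&\mu\end{pmatrix}$. The best choice is $\alpha=L$, for which the worst-case value of $\delta$ is $\sqrt{(\kappa-1)/(\kappa+1)}=\rho$. On this class, (17) thus attains, without any linear solve, the best factor that the analysis in [7] gives for a scalar $\Omega$.

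*Example 3.* Consider the class in Corollary 1(ii), with a fixed angle $0<\theta<\pi/2$ and $\kappa\to\infty$. Method (17) needs $O(\sqrt\kappa)$ steps per digit.

The trapezoid $E$ contains the triangle $\mu+(L-\mu)\Delta$, where $\Delta$ has vertices $0$ and $1\pm i\tan\theta$. The complement of $\Delta$ has angle $2\pi-2\theta$ at $0$. By the Schwarz–Christoffel formula, its conformal map has modulus of order $|u-1|^{2-2\theta/\pi}$ near the preimage $u=1$ of this vertex. The origin corresponds to the point $-1/(\kappa-1)$ in the plane of $\Delta$. Since $\hat\rho$ is monotone under inclusion,

$$-\ln\hat\rho(E)=O\big(\kappa^{-\pi/(2\pi-2\theta)}\big).$$

By Theorem 2, every transpose-free method needs at least of the order of $\kappa^{\pi/(2\pi-2\theta)}$ steps per digit in the worst case over all dimensions. For $\theta=\pi/4$, this is $\kappa^{2/3}$, compared with $\kappa^{1/2}$ for (17).

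## 6. Conclusion

In this paper, we have shown that the optimal convergence factor for the non-Hermitian positive definite LCP with numerical range in $E$, per round of products with $M$ and $M^T$, is the Chebyshev factor of the worst ellipse inscribed in $E$. An SOR-like method with at most three relaxed vectors attains this factor from every initial vector. Its error bound is within a factor of two of the best possible dimension-independent bound at every step. The same holds for the AVE when $A-I$ is positive definite.

The method requires $E$ to be known, and the analysis assumes exact arithmetic. The lower bounds concern large dimensions, and they do not apply to methods that factorize $M$ or otherwise use its individual entries.
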